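# DETECTING JUMPS IN REGRESSION SURFACES UP TO THEIR SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure based on sign comparisons along chains of small masks is proposed for estimating the whole jump set of a regression surface. The set may contain crossings, cusps, boundary points, and points where the jump magnitude vanishes. The surface is assumed to be Lipschitz away from its jumps, the design is fixed and homogeneous, and the errors are i.i.d. with an arbitrary distribution. When the jump magnitude and the separation between curves decay at most polynomially, an almost sure Hausdorff rate with three regimes is obtained. The procedure needs upper bounds on the Lipschitz constant of the surface and the smoothness index of the curves, but not the orders of decay. For equally spaced designs and normal errors, the rate is minimax when the curves have Hölder exponent larger than one. For Lipschitz curves it is minimax up to a power of the logarithm, and exactly so in several cases.

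*Key Words:* Cusp; Edge detection; Fading edge; Hausdorff distance; Jump location curves; Minimax rate; Sign test; Singular points; Strong consistency.

## 1 Introduction

This paper is concerned with estimating the jump location curves (JLCs) of a regression surface without deleting any part of the design space. Edges in an image cross, touch each other and fade into the background, and geological faults die out. Fading cannot be avoided in the usual model. If the surface is Lipschitz off the JLCs and a JLC has a free end inside the design space, then its two sides are joined by short paths around that end, so the jump magnitude tends to zero there.

In the statistical literature, Korostelev and Tsybakov (1993) developed the minimax theory for a single boundary curve. Müller and Song (1994) and Wang (1998) proposed kernel and wavelet estimators. Qiu and Yandell (1997), Qiu (2002) and Kang and Qiu (2014) treated the jumps as a point set, so that the number of curves need not be known. Garlipp and Müller (2007) gave a robust kernel method.

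Our starting point is Theorem 3.1 of Qiu (2002). Under a moment condition on the errors, it gives almost sure Hausdorff convergence at a rate that can reach $n^{-1/6+\tau}$ for any $\tau>0$. It excludes fixed neighborhoods of the boundary and of three kinds of *singular points*: points of zero jump magnitude, crossings, and points where a JLC is not a Lipschitz graph.

Some of these exclusions have since been removed. Hall, Qiu and Rau (2008) tracked edges through corners and vertices, and Kim and Ohn (2026) allowed corners under the symmetric difference loss. The closest result is that of Henneuse (2024). For normal errors on a grid, he obtained the minimax Hausdorff rate, which is $(\log n/n)^{1/2}$ in the plane, for jump sets with corners and multiple points. His theorem covers every dimension and any modulus of continuity of the surface. However, it requires a known positive lower bound on the jump magnitude, and a positive $\mu$-reach, which rules out cusps. To our knowledge, no minimax Hausdorff rate has been published for jump sets with fading ends or cusps in this model.

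In image processing and signal detection, faint curves are found by adding up evidence along them. Arias-Castro, Donoho and Huo (2006) used chains of strips in good continuation. Ofir *et al.* (2020) used matched filters along curves, with thresholds reflecting the size of the search. Arias-Castro *et al.* (2008) studied the limits of detecting a path in a lattice. These works concern detection against a simple background. Here the background is an unknown Lipschitz surface, which can imitate a small jump everywhere except in a thin band.

This article brings the two lines of work together. Suppose that, at distance $t$ from a singular point, the jump magnitude is at least of order $t^\kappa$ and the distance between curves is at least of order $t^a$. Suppose also that the curves have Hölder exponent $\gamma\ge1$, and put $\nu=\max(a,\kappa)$. Given upper bounds on $\gamma$ and on the Lipschitz constant of the surface, we estimate the *entire* jump set at the almost sure rate

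$$
r_n=\max\left\{n^{-\frac1{2\nu}},\ \ n^{-\frac1{2\kappa+\nu+\nu/\gamma}},\ \ \Big(\frac{\log n}{n}\Big)^{\frac1{2\kappa+\nu+1}}\right\}.\tag{1.1}
$$

No moment condition is needed. For a grid with normal errors we prove a matching lower bound, except for a logarithmic factor in some cases with $\gamma=1$. On the region considered by Qiu (2002), the same procedure has rate $(\log n/n)^{1/2}$.

The rest of the article is arranged as follows. Section 2 describes the procedure. Section 3 gives its consistency and rates, and Section 4 gives the lower bounds. Section 5 contains some remarks. Proofs are in the Appendix.

## 2 The Jump Detection Procedure

Consider the model

$$
Z_i=f(x_i,y_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}
$$

where the design points lie in a compact region $\Omega\subset[0,1]^2$ and the errors are i.i.d. Their distribution is unknown and unrestricted. The jump set $D$ is a closed subset of $\Omega$, and we assume:

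**(A 2.1)** There is a constant $L$ such that $|f(s)-f(s')|\le Ll$ whenever $s$ and $s'$ are joined by a path of length $l$ in $\Omega\setminus D$.

The values of $f$ on $D$ are arbitrary. The user chooses an integer $k\ge2$, a number $\lambda_n$ that serves as an upper bound for $L$, and a significance level $\alpha_n$.

**Masks.** Let $h\in[1/n,1]$ be a power of $1/2$. The squares $T(i,j)=[ih,(i+1)h)\times[jh,(j+1)h)$ are called tiles. Let $M_h$ be the smallest number of design points in a tile whose closure lies in $\Omega$. Only values of $h$ for which there are such tiles and $M_h\ge1$ are used. In each tile we keep the first $M_h$ design points.

For an integer $b\ge1$, the *mask* at $(i,j)$ is the rectangle
$$[ih,(i+1)h]\times[(j-b)h,(j+b+1)h].$$
It is used only if it lies in $\Omega$. Let $Z^+_l$ and $Z^-_l$, $l\le M_h$, be the observations kept in its top tile $T(i,j+b)$ and its bottom tile $T(i,j-b)$. For a sign $\zeta=\pm1$, its score is

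$$
X(i,j)=\sum_{l=1}^{M_h}\Big[I\{\zeta(Z_l^+-Z_l^-)>\tau\}-\tfrac12\Big],\qquad \tau=(2b+2)\lambda_nh .\tag{2.2}
$$

The tolerance $\tau$ absorbs the continuous variation of $f$ within the mask.

**Chains.** A chain consists of masks in consecutive columns that follow a smooth path. It is specified by $h$, a sign $\zeta$, integers $b,q,m\in\{1,\dots,n\}$, and integers $i_0,v_0,\dots,v_{m+k-2}\in\{0,\dots,n-1\}$. The $k$-th order differences of the knots $v_p$ must be at most $b$ in absolute value.

For $0\le p<m$, let $P_p$ be the polynomial of degree at most $k-1$ with $P_p(i)=v_{p+i}$ for $i=0,\dots,k-1$. In column $i_0+pq+e$, where $0\le e<q$, the chain uses the mask in row $\lfloor P_p(e/q)\rfloor$. Thus it has $m$ segments of $q$ masks each. We also use all chains obtained by exchanging the two axes.

The score $X(\mathcal C)$ of a chain $\mathcal C$ is the sum of the scores of its masks. The chain is called *significant* if $X(\mathcal C)\ge u(\mathcal C)$, where

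$$
u(\mathcal C)=\Big[\tfrac12M_hqm\big\{m\log(2b+1)+\log(8n^{k+5}/\alpha_n)\big\}\Big]^{1/2}.\tag{2.3}
$$

This threshold is derived in Appendix A. It charges a constant for each segment, and charges $\log n$ only once for the whole chain.

**Detected jumps.** Write $S(z,r)=\{s:\|s-z\|_\infty\le r\}$. Consider the squares $S(z,r)$ in which $z$ is a design point and $r\in[1/n,1/\log n]$ is a power of $1/2$. Such a square is *marked* if it contains all the masks of some significant chain. A marked square $S(z,r)$ is *minimal* if there is no marked $S(z',r')$ with $r'<r$ and $\|z'-z\|_\infty\le2r$. We estimate $D$ by

$$
\hat D_n=\{z:\ S(z,r)\text{ is a minimal marked square for some }r\}.\tag{2.4}
$$

As in Qiu (2002), only the two axis directions are searched, and the estimator is a set of design points. Keeping the smallest significant regions is an idea from multiscale testing; see Dümbgen and Spokoiny (2001) and Fryzlewicz (2024). Here it replaces bandwidth selection.

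The score of a chain is a sum of terms that each involve $k$ consecutive knots. Dynamic programming therefore decides whether a square is marked. For fixed $k$, the whole procedure runs in polynomial time.

## 3 Strong Consistency and Rates of the Detected Jumps

For a compact set $K\subset\Omega$, define

$$
d_K(\hat D_n,D)=\max\Big\{\sup_{z\in\hat D_n\cap K}d(z,D),\ \sup_{s\in D\cap K}d(s,\hat D_n)\Big\},
$$

where $d$ is the Euclidean distance and $\sup\emptyset=0$. For $K=\Omega$ this is the Hausdorff distance $d_H$. For smaller $K$, we let the nearest point lie outside $K$, which avoids artificial errors where a JLC grazes the boundary of $K$.

The design is assumed to satisfy the following condition. It is implied by the homogeneity assumption of Qiu (2002).

**(A 3.1)** For some constant $C_0\ge1$, every point of $\Omega$ is within distance $C_0n^{-1/2}$ of a design point.

For $\gamma\ge1$, let $\bar\gamma=\lceil\gamma\rceil-1$. Let $\|g\|_\gamma$ be the larger of the Lipschitz constant of $g$ and the Hölder constant of $g^{(\bar\gamma)}$ with exponent $\gamma-\bar\gamma$.

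Let $\kappa\ge0$, $a\ge1$ and $0<c\le1$. A point $s\in D$ is said to be of *type $(\kappa,a,\gamma)$ with constant $c$* if the following holds for every $0<t\le c$, possibly after exchanging the axes. There are a closed interval $I$ of length $ct$ and a function $g$ on $I$ such that:

(i) $\|g\|_\gamma\le1/c$;

(ii) the band $\{(x,y):x\in I,\ |y-g(x)|\le ct^a\}$ lies in $\Omega\cap S(s,t)$ and meets $D$ exactly in the graph of $g$;

(iii) the jump $J(x)=f(x,g(x)+)-f(x,g(x)-)$ satisfies $|J(x)|\ge ct^\kappa$ on $I$.

The arc in this definition need not pass through $s$, and the number of JLCs is not restricted. By (A 2.1), the one-sided limits in (iii) exist. Applying (A 2.1) along the curves $y=g(x)\pm\delta$ and letting $\delta\to0$ shows that $J$ is continuous. Hence $J$ has constant sign on $I$.

**Remark 3.1** Suppose that $D$ is a finite union of graphs, over either axis, of functions with finite $\|g\|_\gamma$ on nondegenerate compact intervals. Let $S_0$ be a nonempty finite set. At each point of a graph at distance $t>0$ from $S_0$, assume that the jump magnitude is at least $c't^\kappa$, and that the distance to the other graphs and to $\partial\Omega$ is at least $c't^a$. Then all points of $D$ are of type $(\kappa,a,\gamma)$ with a common constant.

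Indeed, a graph through $s$ has a piece of length of order $t$ in $S(s,t/2)$. After small neighborhoods of the points of $S_0$ are deleted, a piece of length of order $t$ remains whose distance from $S_0$ is at least of order $t$.

**Theorem 3.1** Assume (2.1), (A 2.1) and (A 3.1). Let $\alpha_n=n^{-2}$, and let $\max(L,1)\le\lambda_n\le\log n$ for all large $n$. Let $K\subset\Omega$ be compact. Suppose that every point of $D$ within distance $c$ of $K$ is of type $(\kappa,a,\gamma)$ with constant $c$, where $1\le\gamma\le k$. Put $\Lambda_n=\lambda_n$ if $\kappa>0$ and $\Lambda_n=1$ if $\kappa=0$. Then, with $r_n$ given by (1.1),

$$
P\big\{d_K(\hat D_n,D)>C\Lambda_nr_n\big\}\le n^{-2}\qquad\text{for all }n\ge n_0 .
$$

The constants $C$ and $n_0$ depend on $f$, $D$ and $K$ only through $L,\kappa,a,\gamma$ and $c$. In particular, $d_K(\hat D_n,D)=O(\Lambda_nr_n)$ almost surely.

When a bound on $L$ is known, $\lambda_n$ can be constant and the rate is $r_n$. Otherwise $\lambda_n$ may tend to infinity arbitrarily slowly. Table 3.1 lists the main cases.

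*Table 3.1: The rate $r_n$ for several kinds of singular points.*

| Points allowed | Type | $r_n$ |
|---|---|---|
| Corners and transversal crossings, with nonzero jumps | $(0,1,\gamma)$ | $(\log n/n)^{1/2}$ |
| Cusps and tangencies of order $a>1$, with nonzero jumps | $(0,a,\gamma)$ | $n^{-1/(2a)}$ |
| Jumps vanishing to order $\kappa$, $1\le\kappa\le\gamma$ | $(\kappa,1,\gamma)$ | $(\log n/n)^{1/(3\kappa+1)}$ |
| Jumps vanishing to order $\kappa>\gamma$ | $(\kappa,1,\gamma)$ | $n^{-\gamma/\{\kappa(3\gamma+1)\}}$ |

Call a point of $D$ *nonsingular* if it is interior to $\Omega$, the set $D$ is the graph of a Lipschitz function of one coordinate near it, and the jump there is nonzero.

**Corollary 3.1** Assume (2.1), (A 2.1) and (A 3.1), and take $\alpha_n=n^{-2}$ and $\lambda_n=\log n$.

(a) If $K$ is compact and all points of $D\cap K$ are nonsingular, then $d_K(\hat D_n,D)=O((\log n/n)^{1/2})$ almost surely.

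(b) If $D$ is nonempty and is the closure of its nonsingular points, then $d_H(\hat D_n,D)\to0$ almost surely on the whole of $\Omega$.

**Remark 3.2** Part (a) applies to the region $\Omega_\rho$ of Qiu (2002). Part (b) removes the excluded neighborhoods without any quantitative condition on the singular points. Neither part needs knowledge of $L$. If the only singular points are free ends at which the jump vanishes linearly, Theorem 3.1 with constant $\lambda_n$ gives the rate $(\log n/n)^{1/4}$ for the entire jump set. This is faster than $n^{-1/6}$.

**Remark 3.3** The three terms of (1.1) can be read as follows. At scale $t$, the useful band around a JLC has width $w=t^\nu$: beyond it lies another curve, or the background can absorb the jump. The first term makes this band as wide as a pixel. The second puts a constant amount of information in each piece of length $w^{1/\gamma}$, over which the curve is polynomial to within $w$. The third puts information of order $\log n$ in the whole arc.

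## 4 Optimality of the Rates

In this section, $\Omega=[0,1]^2$, $n=N^2$, the design points are $(i/N,j/N)$ for $1\le i,j\le N$, and the errors are $N(0,\sigma^2)$ with $\sigma>0$. Fix $L>0$. Let $\mathcal F(\kappa,a,\gamma,c)$ be the class of surfaces satisfying (A 2.1) whose jump set is nonempty and consists of points of type $(\kappa,a,\gamma)$ with constant $c$.

Put $H_n=1$ if $\gamma>1$ and $H_n=\log^2n$ if $\gamma=1$. Define

$$
\underline r_n=\max\left\{n^{-\frac1{2\nu}},\ \ (nH_n)^{-\frac1{2\kappa+\nu+\nu/\gamma}},\ \ \Big(\frac{\log n}{n}\Big)^{\frac1{2\kappa+\nu+1}}\right\}.\tag{4.1}
$$

**Theorem 4.1** Let $\kappa\ge0$, $a\ge1$ and $\gamma\ge1$. For every sufficiently small $c>0$ there is $c^*>0$ such that, for all large $n$,

$$
\inf_{\tilde D_n}\ \sup_{f\in\mathcal F(\kappa,a,\gamma,c)}P_f\big\{d_H(\tilde D_n,D)\ge c^*\underline r_n\big\}\ge\tfrac14 ,
$$

where the infimum is over all estimators.

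We have $\underline r_n=r_n$ whenever $\gamma>1$. The same is true when $\gamma=1$ and either $\kappa=0$ or $\nu=1$. In these cases $r_n$ is the minimax rate, and (2.4) attains it with constant $\lambda_n$ and $k\ge\gamma$. In the remaining cases, $r_n/\underline r_n\le(\log n)^{1/(\kappa+\nu)}$.

The proof adds a short faint curve, or a thin faint region, next to a strong edge. The next theorem shows that the exponents in the last two rows of Table 3.1 are already forced by one curve with one free end.

Let $\kappa\ge1$. Let $\mathcal E(\kappa,\gamma,c)$ consist of the surfaces satisfying (A 2.1) for which:

- $D$ is the graph of a single function $g:[0,\xi]\to[1/4,3/4]$, with $1/4\le\xi\le3/4$ and $\|g\|_\gamma\le1$;
- $|J(x)|\ge c(\xi-x)^\kappa$ for $0\le x\le\xi$.

By the argument of Remark 3.1, this class is contained in $\mathcal F(\kappa,1,\gamma,c')$ for some $c'>0$.

**Theorem 4.2** Put $H_n'=\log^2n$ if $\gamma=1<\kappa$, and $H'_n=1$ otherwise. For every sufficiently small $c>0$ there is $c^*>0$ such that, for all large $n$,

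$$
\inf_{\tilde D_n}\ \sup_{f\in\mathcal E(\kappa,\gamma,c)}P_f\Big\{d_H(\tilde D_n,D)\ge c^*(nH_n')^{-1/\{3\kappa+\max(1,\kappa/\gamma)\}}\Big\}\ge\tfrac14 .
$$

For $1<\gamma<\kappa$ this matches Theorem 3.1 up to a constant. In the other cases it matches up to a power of $\log n$.

**Remark 4.1** When $\nu>\gamma$, comparing two fixed surfaces does not give the second term of (4.1). We use a random curve whose continuation is hard to predict at every scale. The use of such paths in detection lower bounds is due to Arias-Castro *et al.* (2008), who built on Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Lemma C.1 is a version for Hölder curves. For $\gamma>1$, the overlap of two independent curves has a bounded exponential moment, so no logarithm is lost.

## 5 Concluding Remarks

We have given a jump detector that is Hausdorff consistent on the whole design space whenever the nonsingular points are dense in the jump set. We have also determined how polynomial fading and polynomial contact between curves affect the best possible rate.

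Several issues remain open. First, for $\gamma=1$, $\kappa>0$ and $\nu>1$, the logarithmic gap between (1.1) and (4.1) has not been closed in general. A similar gap occurs for planar lattice paths in Arias-Castro *et al.* (2008). Second, for $\kappa>0$ our upper bound loses a slowly growing factor when no bound on $L$ is known. Third, the lower bounds are proved for equally spaced designs and normal errors, and other designs or error laws may allow faster rates. Finally, the threshold (2.3) is conservative, and the numerical performance of the procedure has not been studied.

## Appendix

### A Derivation of the Threshold Value in (2.3)

The masks of a chain lie in distinct columns. So $X(\mathcal C)$ is a sum of $M_hqm$ independent variables with values $\pm1/2$. By the inequality of Hoeffding (1963),

$$
P\{|X(\mathcal C)-EX(\mathcal C)|\ge u(\mathcal C)\}\le2\exp\Big\{-\frac{2u(\mathcal C)^2}{M_hqm}\Big\}=\frac{\alpha_n}{4n^{k+5}(2b+1)^{m}} .
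$$

There are at most $4n^{k+5}$ choices of the orientation, the sign and $(h,b,q,m,i_0,v_0,\dots,v_{k-1})$. Given these, each of the other $m-1$ knots has at most $2b+1$ possible values. Hence the event

$$
E_n=\{|X(\mathcal C)-EX(\mathcal C)|<u(\mathcal C)\text{ for all chains }\mathcal C\}
$$

has probability at least $1-\alpha_n$.

Let $\lambda_n\ge L$. A mask is convex and has diameter at most $(2b+2)h$. If it does not meet $D$, then $f$ varies on it by at most $\tau$. Each indicator in (2.2) then has expectation at most $P(\varepsilon_1-\varepsilon_2>0)\le1/2$, so the mask has nonpositive expected score. Therefore, on $E_n$,

$$
\text{every significant chain has a mask that meets }D,\tag{A.1}
$$

$$
\text{every chain with }EX(\mathcal C)\ge2u(\mathcal C)\text{ is significant.}\tag{A.2}
$$

### B Proofs of Theorem 3.1 and Corollary 3.1

Put $t=C_1\Lambda_nr_n$, where $C_1\ge1$ is a large constant chosen in Step 3. For large $n$ we have $C_0n^{-1/2}\le t\le c$ and $4t\log n\le1$.

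Steps 1–3 show that, on $E_n$,

$$
S(s,t)\text{ contains a significant chain for every }s\text{ of type }(\kappa,a,\gamma)\text{ with constant }c.\tag{B.1}
$$

Fix such an $s$, and take $I$ and $g$ from the definition at scale $t$. Write $\Delta=ct^\kappa$, and let $\zeta$ be the sign of $J$ on $I$.

**Step 1** *(A chain along the arc.)* Let $b$ be an integer depending only on $c,k,\gamma$, to be fixed shortly. Put $\eta=c/\{8k(b+1)\}$. Choose a power $h$ of $1/2$ with

$$
\frac{\eta t^\nu}{2\Lambda_n}<h\le\frac{\eta t^\nu}{\Lambda_n}.
$$

Since $t^\nu\le\min(t,t^a,t^\kappa)$, we have

$$
h\le\frac{ct}{8k},\qquad(2b+2)h\le ct^a,\qquad\tau\le\frac\Delta4.\tag{B.2}
$$

When $\kappa=0$, the last inequality uses $\lambda_nt^\nu\le t\log n\le1$. Define

$$
q=\Big\lfloor h^{-1}\min\Big\{h^{1/\gamma},\frac{ct}{2k}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{ct}{2kqh}\Big\rfloor .
$$

Then $q,m\ge1$ and

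$$
(qh)^\gamma\le h,\qquad qh\ge\tfrac12\min\Big\{h^{1/\gamma},\frac{ct}{2k}\Big\},\qquad\frac{ct}{4k}\le mqh\le\frac{ct}{2k}.\tag{B.3}
$$

Let $i_0h$ be the first multiple of $h$ in $I$. Because $m+k-2\le(k-1)m$, the points $(i_0+pq)h$, $0\le p\le m+k-2$, all lie in $I$. Set
$$v_p=\lfloor g((i_0+pq)h)/h\rfloor .$$

On any subinterval of $I$ of length at most $kqh$, the function $g$ is within $(kqh)^\gamma/c\le k^\gamma h/c$ of a Taylor polynomial of degree $\bar\gamma\le k-1$. So any $k+1$ or fewer consecutive knots are within $k^\gamma/c+1$ of the corresponding values of that polynomial divided by $h$.

Differences of order $k$ annihilate such polynomials. Interpolation at $k$ equally spaced nodes reproduces them, and its norm on $[0,1]$ depends only on $k$. Also, $g$ varies by at most $h/c$ over one column. Consequently $b=b(c,k,\gamma)$ can be fixed so that the $k$-th differences of the knots are at most $b$ in absolute value, and the row $j$ used in column $i$ satisfies

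$$
|jh-g(x)|\le(b-2)h\qquad\text{for }ih\le x\le(i+1)h.\tag{B.4}
$$

By (B.4), in every mask the top tile lies strictly above the graph of $g$ and the bottom tile lies strictly below it. Every point of the mask has $|y-g(x)|\le(2b-1)h$. By (B.2), all the masks lie in the band of condition (ii), and hence in $\Omega\cap S(s,t)$. Call this chain $\mathcal C$.

**Step 2** *(Its expected score.)* Take $(x,y)$ in the top tile of a mask and $(x',y')$ in its bottom tile. Move horizontally from $(x',y')$ to $(x,y')$, and then vertically to $(x,y)$. This path meets $D$ only at $(x,g(x))$ and has length at most $(2b+2)h$. Thus

$$
\zeta\{f(x,y)-f(x',y')\}-\tau\ge\Delta-2\tau\ge\Delta/2 .
$$

Since $\varepsilon_1-\varepsilon_2$ is symmetric, each term of (2.2) has expectation at least

$$
P(\varepsilon_1-\varepsilon_2>-\Delta/2)-\tfrac12=\tfrac12P(|\varepsilon_1-\varepsilon_2|<\Delta/2).
$$

Fix a half-open interval of length one that has probability $p_0>0$ under the error law. For $0<\delta\le1$, divide it into $\lceil1/\delta\rceil\le2/\delta$ equal half-open intervals. The probability that $\varepsilon_1$ and $\varepsilon_2$ fall in the same one is at least $p_0^2\delta/2$, by the Cauchy–Schwarz inequality. Taking $\delta=\Delta/2$ gives

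$$
EX(\mathcal C)\ge M_hqm\,p_0^2\Delta/8.\tag{B.5}
$$

**Step 3** *(Comparison with the threshold.)* The first term of (1.1) gives $h\ge\eta C_1n^{-1/2}/2$. For large $C_1$ this is at least $3C_0n^{-1/2}$. In particular, all the parameters of $\mathcal C$ are in their allowed ranges for large $n$.

Divide a tile in $\Omega$ into $\lfloor hn^{1/2}/(3C_0)\rfloor^2$ equal squares. By (A 3.1), each has a design point in its interior. So $M_h\ge nh^2/(36C_0^2)$.

Together with (B.3), this gives a constant $c_1>0$, independent of $C_1$, such that

$$
M_hq\Delta^2\ge c_1\min\Big\{\frac{nt^{2\kappa+\nu+\nu/\gamma}}{\Lambda_n^{1+1/\gamma}},\frac{nt^{2\kappa+\nu+1}}{\Lambda_n}\Big\}\ge c_1C_1,
$$

$$
M_hqm\Delta^2\ge c_1\frac{nt^{2\kappa+\nu+1}}{\Lambda_n}\ge c_1C_1\log n .
$$

Here we used the last two terms of (1.1), and the inequalities $2\kappa+\nu+\nu/\gamma\ge1+1/\gamma$ and $\Lambda_n\ge1$.

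By (2.3) and (B.5), we have $EX(\mathcal C)\ge2u(\mathcal C)$ as soon as

$$
M_hqm\,p_0^4\Delta^2\ge128\{m\log(2b+1)+\log(8n^{k+7})\}.
$$

The two preceding displays ensure this for large $C_1$. Now (A.2) proves (B.1).

**Step 4** *(Minimal squares.)* We work on $E_n$. Let $r^*\in[2t,4t)$ be a power of $1/2$. For each $s\in D$ within distance $c$ of $K$, choose a design point $z_s$ within distance $t$ of $s$. By (B.1), the square $S(z_s,r^*)$ is marked.

Let $s\in D\cap K$, and start from $S(z_s,r^*)$. If the current square has radius $r$ and is not minimal, pass to a marked square of radius at most $r/2$ whose center is within $2r$ in the maximum norm. This process stops at a minimal square. The center has moved by at most $2r^*(1+\tfrac12+\cdots)<16t$. Hence $d(s,\hat D_n)\le17\sqrt2\,t$.

Conversely, let $S(z,r)$ be minimal with $z\in K$. By (A.1), it contains some $s\in D$. Since $r\le1/\log n$, this point is within distance $c$ of $K$ for large $n$. If $r>r^*$, then $\|z_s-z\|_\infty\le r+t\le2r$, which contradicts minimality. So $r\le r^*$ and $d(z,D)\le4\sqrt2\,t$.

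Thus $d_K(\hat D_n,D)\le25t$ on $E_n$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

**Proof of Corollary 3.1.** Near a nonsingular point the jump is continuous, and hence bounded away from zero. All nearby points of $D$ are therefore of type $(0,1,1)$ with a common constant: take $I$ centered at the point itself. Since $D$ is closed and $K$ is compact, the hypothesis of Theorem 3.1 holds with $(\kappa,a,\gamma)=(0,1,1)$ and some $c>0$. This proves (a).

For (b), (A.1) shows that almost surely, for large $n$, every point of $\hat D_n$ is within $\sqrt2/\log n$ of $D$. Given $\delta>0$, choose a finite $\delta$-net $K$ of $D$ consisting of nonsingular points. By (a), $\limsup_n\sup_{s\in D}d(s,\hat D_n)\le\delta$ almost surely. Now let $\delta\to0$ along a sequence. ∎

### C Proofs of Theorems 4.1 and 4.2

We use the standard mixture argument (see Tsybakov 2009, Chapter 2). Let $f_0$ belong to the class and have jump set $D_0$. Let $\phi$ be a random function such that $f_0+\phi$ always belongs to the class and has a jump set at Hausdorff distance at least $t$ from $D_0$. Let $P_0$ be the law of the data under $f_0$, and let $P_1$ be the mixture law under $f_0+\phi$.

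For normal errors, with $\phi'$ an independent copy of $\phi$,

$$
\int\frac{(dP_1)^2}{dP_0}=Q:=E\exp\Big\{\sigma^{-2}\sum_{i=1}^n\phi(x_i,y_i)\phi'(x_i,y_i)\Big\}.\tag{C.1}
$$

If $Q\le2$, the total variation distance between $P_0$ and $P_1$ is at most $\frac12(Q-1)^{1/2}\le\frac12$. For any estimator, the event $A=\{d_H(\tilde D_n,D_0)<t/2\}$ then satisfies $P_0(A^c)+P_1(A)\ge1/2$. So the estimator has error at least $t/2$, with probability at least $1/4$, for some surface in the class. It remains to construct $\phi$ with $Q\le2$.

**Lemma C.1** Let $1/N<w\le t<1$ and $\ell=w^{1/\gamma}$. Put $H=\log^2n$ if $\gamma=1$ and $\ell<t$, and $H=1$ otherwise. There are a constant $c_3=c_3(\gamma)>0$ and a random function $G$ on $\mathbb R$ with the following properties.

(a) $G=0$ on $(-\infty,0]$, $|G|\le t$ and $\|G\|_\gamma\le1$.

(b) Let $G'$ be an independent copy of $G$, and let $V$ be the number of $v\in\{1/N,2/N,\dots\}\cap(0,t]$ with $|G(v)-G'(v)|<w$. Then $Ee^{\theta V}\le3/2$ whenever $\theta\ge0$ and $\theta N\min(\ell,t)H\le c_3$.

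*Proof.* If $\ell\ge t$, take $G=0$ and use $V\le Nt$.

Otherwise, put $j^*=\lfloor\log_2(t/\ell)\rfloor$ and $\ell_j=2^j\ell$ for $0\le j\le j^*$. Let $e_j=(j+1)^{-2}$ if $\gamma>1$, and $e_j=1/(j^*+1)$ if $\gamma=1$. In both cases $\sum e_j\le2$. Fix a smooth function $0\le\psi\le1$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Define

$$
G(v)=c_2\sum_{j=0}^{j^*}e_j\ell_j^\gamma\sum_{p\ge1}U_{jp}\,\psi(v/\ell_j-p),
$$

where the $U_{jp}$ are independent and uniform on $[-1,1]$.

For $0\le i\le\bar\gamma+1$, the $i$-th derivative of the $j$-th layer is bounded by $Cc_2e_j\ell_j^{\gamma-i}$. Since $\ell_j\le t<1$, this layer has supremum at most $Cc_2e_jt$ and $\|\cdot\|_\gamma$-norm at most $Cc_2e_j$. So (a) holds for a small $c_2=c_2(\gamma)$.

Let $A_v=\{|G(v)-G'(v)|<w\}$. Suppose that $0\le v'<v\le t$ and $2\ell_j\le v-v'<4\ell_j$ for some $j\ge0$; necessarily $j\le j^*$. Choose $p$ with $|v/\ell_j-p|\le1/2$. Then $p\ge1$, and the corresponding bump is supported to the right of $v'$. So $U_{jp}$ does not affect $G$ on $(-\infty,v']$.

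Given $G'$ and all the other coefficients, $G(v)$ is uniform on an interval of length $2c_2e_j2^{j\gamma}w$. The conditional probability of $A_v$ is therefore at most

$$
\pi(v-v'):=(c_2e_j2^{j\gamma})^{-1}.
$$

Put $\pi(v-v')=1$ when $v-v'<2\ell$. By induction on $d$, for $0=v_0<v_1<\dots<v_d\le t$,

$$
P(A_{v_1}\cap\dots\cap A_{v_d})\le\prod_{i=1}^d\pi(v_i-v_{i-1}).\tag{C.2}
$$

Since $N\ell\ge Nw>1$, the interval $[2\ell_j,4\ell_j)$ contains at most $3N\ell_j$ multiples of $1/N$. Hence

$$
\Sigma:=\sum_{0<i/N\le t}\pi(i/N)\le2N\ell+\frac{3N\ell}{c_2}\sum_{j=0}^{j^*}\frac{2^{j(1-\gamma)}}{e_j}\le CN\ell H .
$$

Indeed, the last sum is bounded when $\gamma>1$, and it equals $(j^*+1)^2\le C\log^2n$ when $\gamma=1$.

Expanding the product $e^{\theta V}=\prod_v\{1+(e^\theta-1)I(A_v)\}$ and using (C.2) gives

$$
Ee^{\theta V}\le\sum_{d\ge0}\{(e^\theta-1)\Sigma\}^d .
$$

If $\theta N\ell H\le c_3$ with $c_3$ small, then $\theta\le1$ and $(e^\theta-1)\Sigma\le2\theta\Sigma\le1/3$. This proves (b). ∎

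**Proof of Theorem 4.1.** Let $t=\epsilon\,\underline r_n$, where $0<\epsilon<1$ is a small constant. Put $w=t^\nu$ and $\Delta=\min(L,1)t^\kappa/2$. Note that $Nt\to\infty$, and that $t\le n^{-\delta}$ for large $n$, with $\delta>0$ independent of $\epsilon$. Take $f_0=I\{y<1/2\}$, whose jump set $D_0$ is the line $y=1/2$.

**Step 1** *(The perturbations.)* Let $I\subset[1/4,3/4]$ be an interval of length $t$. Let $g:I\to[1/2+t,1/2+3t]$ satisfy $\|g\|_\gamma\le1$. Let $B$ be the open band of points with $x$ interior to $I$ and $0<y-g(x)<w$. Set $\phi=0$ outside $B$, and on $B$ set

$$
\phi(x,y)=\begin{cases}\Delta,&\kappa<a,\\[4pt]\Delta\,\dfrac{d(x,\partial I)}{t}\Big(1-\dfrac{y-g(x)}{w}\Big),&\kappa\ge a.\end{cases}
$$

In the first case the jump set of $f_0+\phi$ is $D_0\cup\partial B$, and the surface is locally constant elsewhere.

In the second case $\phi$ is continuous across the top and the ends of $B$. The jump set is the union of $D_0$ and the graph of $g$. Since $w=t^\kappa\le t$, the gradient of $\phi$ has length at most $2\Delta/w\le L$.

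So (A 2.1) holds in both cases. Also $0\le\phi\le t^\kappa$, and the jump set is at Hausdorff distance at least $t$ from $D_0$.

**Step 2** *(Membership of the class.)* We verify (i)–(iii) for a point $s$ of the jump set at a small scale $\rho$. The constants below do not depend on $t$, $I$ or $g$.

If $\rho\ge8t$, then $S(s,\rho)$ contains the square of radius $\rho/2$ centered at the projection of $s$ on $D_0$. In that square, $D_0$ has a segment of length $\rho/8$ whose abscissas avoid $I$. This segment has a clear band of half-width $\rho/2$ and jump one.

If $\rho<8t$ and $s\in D_0$, use $D_0$ itself, with half-width $\rho/16$.

It remains to consider $\rho<8t$ and $s\notin D_0$. Put $\rho'=\rho/100$. Choose an interval $I'\subset I$ of length $\rho'$ that is within $2\rho'$ of the abscissa of $s$ and at distance at least $\rho'$ from $\partial I$.

- Suppose $\kappa\ge a$. Use the graph of $g$ over $I'$, with half-width $\rho'$. The jump is at least $\Delta\rho'/t$. This is at least a constant times $\rho^\kappa$, because $\kappa\ge1$ and $t>\rho/8$.
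- Suppose $\kappa<a$, and $s$ is within vertical distance $\rho/2$ of the top or bottom side of $B$. Use that side over $I'$, with half-width $\min(\rho',w/2)$. This is at least a constant times $\rho^a$, and the jump $\Delta$ is at least a constant times $\rho^\kappa$.
- Otherwise $\kappa<a$, and $s$ lies on a vertical side of $B$ at distance more than $\rho/2$ from both of its corners. Exchange the axes and use that side, with length and half-width $\rho'$.

Thus $f_0$ and $f_0+\phi$ belong to $\mathcal F(\kappa,a,\gamma,c)$ for all sufficiently small $c$.

**Step 3** *(The bound on $Q$.)* If $Nw\le1$, let $g$ be constant and equal to the height of a row of the grid. This is possible because $Nt\to\infty$. Then $B$ contains no design point, and $Q=1$.

Now suppose that $Nw>1$. The maximum in (4.1) is then not attained by its first term. Each column of the grid has at most $2Nw$ points in $B$.

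If the maximum is attained by the third term, then $nt^{2\kappa}wt\le\epsilon\log n$. Take $g$ constant, and choose $I$ uniformly among $R=\lfloor1/(4t)\rfloor$ disjoint intervals. The sum in (C.1) vanishes unless the two intervals coincide, in which case it is at most $4nt^{2\kappa}wt$. So

$$
Q\le1+R^{-1}n^{4\epsilon/\sigma^2}\le2
$$

for small $\epsilon$ and large $n$.

If the maximum is attained by the second term, then $nt^{2\kappa}w^{1+1/\gamma}H_n\le\epsilon$. Let $x_0$ be a grid abscissa nearest to $1/2$. Take $I=[x_0,x_0+t]$ and $g(x)=1/2+2t+G(x-x_0)$, with $G$ from Lemma C.1. Two such bands can share a design point only in a column where $|g-g'|<w$. Hence $Q\le Ee^{\theta V}$ with $\theta=2t^{2\kappa}Nw/\sigma^2$. Since

$$
\theta N\min(\ell,t)H\le2\epsilon/\sigma^2,
$$

the lemma gives $Q\le3/2$ for small $\epsilon$. The theorem follows with $c^*=\epsilon/2$. ∎

**Proof of Theorem 4.2.** Let
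$$t=\epsilon(nH'_n)^{-1/\{3\kappa+\max(1,\kappa/\gamma)\}},\qquad w=t^\kappa .$$
Then $Nw\to\infty$. In the notation of Lemma C.1, $H=H_n'$ and $nw^3\min(\ell,t)H\le\epsilon$.

Let $x_0$ be as above, and put $L_1=\min(L,1)/3$, $\xi=x_0+t$ and $g(x)=1/2+G(x-x_0)$. Define

$$
\Phi(x)=\max\Big\{x_0-x,\ w\min\Big(1,\frac{(\xi-x)_+}{t}\Big)\Big\},
$$

$$
f_0(x,y)=L_1\big\{(x_0-x)_+-(y-\tfrac12)\big\}_+\,I\{y>\tfrac12\},
$$

$$
f_1(x,y)=L_1\big\{\Phi(x)-(y-g(x))\big\}_+\,I\{y>g(x)\}.
$$

Both $\Phi$ and $g$ have Lipschitz constant at most one, so both surfaces satisfy (A 2.1). The JLC of $f_0$ is $[0,x_0]\times\{1/2\}$, with jump $L_1(x_0-x)$. The JLC of $f_1$ is the graph of $g$ over $[0,\xi]$, with jump $L_1\Phi(x)$. The two curves are at Hausdorff distance at least $t$.

Considering separately the ranges $\xi-x\le t$, $t<\xi-x\le2t$ and $\xi-x>2t$ gives $\Phi(x)\ge2^{-\kappa}(\xi-x)^\kappa$ on $[0,\xi]$. So both surfaces belong to $\mathcal E(\kappa,\gamma,c)$ for $c\le2^{-\kappa}L_1$.

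The difference $\phi=f_1-f_0$ satisfies $0\le\phi\le w$. It vanishes outside the set
$$\{x_0-w<x<\xi,\ 0<y-g(x)<w\}.$$
At most $2Nw\le2N\min(\ell,t)$ grid columns lie in $(x_0-w,x_0]$. With $\theta=2Nw^3/\sigma^2$, we obtain

$$
Q\le e^{2\theta N\min(\ell,t)}\,Ee^{\theta V}\le\tfrac32e^{4\epsilon/\sigma^2}\le2
$$

for small $\epsilon$, by Lemma C.1. This completes the proof. ∎
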